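# Log-Concave Sample Sizes and Unstable Miscoordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents in a two-action coordination game best respond to random samples of their opponents, differences in sample size can make miscoordination stable (Arigapudi, Heller, and Schreiber, 2023). I show that this cannot happen if the distribution of sample sizes is log-concave, however widely it is spread and whatever the payoffs. If ties favor a fixed action and some agents sample more than once, play reaches a pure equilibrium from almost every initial state. This covers Poisson, binomial, uniform, and geometric sample sizes. The result is sharp over the class of all two-action coordination games. For example, distributions arbitrarily close to a geometric one with a large mean induce globally stable and almost complete miscoordination in a suitable battle of the sexes. The proof extends the Moore–Shannon inequality to threshold rules with a log-concave number of inputs, by means of an inequality for arcs on a circle.

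## 1 Introduction

Standard learning dynamics lead populations that play a coordination game to one of its pure equilibria. Arigapudi, Heller, and Schreiber (2023, henceforth AHS) found an exception. In their model, each agent best responds to a finite sample of opponents. If all agents use the same sample size, miscoordination is unstable. If some use small samples and others use very large ones, it can be stable.

These two results leave a wide gap. Few populations have a single sample size, and many do not split into two distant groups. For example, an agent who meets opponents at random for a fixed period has a Poisson sample size. Does ordinary heterogeneity of this kind suffice for stable miscoordination? This paper shows that it does not, and locates the boundary.

**Highlights of the Model.** The model is that of AHS, except that the distribution of sample sizes may have infinite support. Agents in large populations are matched to play a two-action coordination game. A new agent draws a sample size $k\ge1$ from a distribution $\theta$, observes $k$ random opponents, and best responds to what she sees, breaking ties in favor of a fixed action. The distribution is *log-concave* if its support is an interval of integers and $\theta(k)^2\ge\theta(k-1)\theta(k+1)$ for all $k$.

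**Main Results.** Theorems 1 and 1′ extend the instability results of AHS from point masses to all log-concave distributions. Unless every agent has sample size one, there is at most one interior stationary state, it is unstable, and almost every trajectory converges to a pure equilibrium. The payoffs are unrestricted, as are the mean and range of the sample sizes. The two player roles may have different distributions.

The remaining results show that the bound is tight. They use battles of the sexes in which each player's preference is sufficiently strong.

- Geometric distributions, which have a constant hazard rate, are log-concave. Every distribution with a finite mean and a nonincreasing, nonconstant hazard rate induces a globally stable state in which most pairs miscoordinate (Theorem 2). The miscoordination probability can be arbitrarily close to one while the distribution is arbitrarily close to a geometric one (Corollary 1).
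- Every distribution whose variance exceeds that of the geometric distribution with the same finite mean induces stable miscoordination against some log-concave opposing population (Theorem 3).
- Among classes of finite-mean distributions that are closed under shifting and exponential discounting, the log-concave class is the largest that rules out stable miscoordination (Theorem 4).

The intuition is as follows. With a common sample size, the log-odds of a new agent's action move at least as fast as the log-odds of the action in the population. This is the classical inequality of Moore and Shannon (1956), and it makes perturbations of an interior state grow. Mixing sample sizes adds noise that is unrelated to the state, and this noise can reverse the inequality.

To control the added noise, I place the samples of two agents on one circle. Under log-concavity, more even divisions of the circle between the two agents are more likely. A counting argument then bounds the number of divisions at which the agents disagree by the number of observations that are pivotal for their decisions.

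**Extensions and Insights.** The amount of heterogeneity is a poor guide to its effect. Sample sizes that are uniform on $\{1,\dots,1000\}$ never induce stable miscoordination. Yet by Theorem 4 of AHS, populations in which 70% sample once and 30% sample three times converge to miscoordination in some games. The instability result also extends to minimum-effort games with any number of players.

**Structure.** Section 2 treats symmetric games, and Section 3 treats general games and sharpness. Section 4 contains extensions and limitations, Section 5 reviews related work, and Section 6 concludes. Appendix A contains the formal proofs.

## 2 Symmetric Coordination Games

### 2.1 Baseline Model

Each of two players chooses $a$ or $b$. Both receive $u>0$ if both choose $a$, both receive $1$ if both choose $b$, and both receive $0$ otherwise. Action $a$ is a best response iff the opponent plays it with probability at least $q=1/(1+u)$.

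### 2.2 Evolutionary Dynamics

The state $p\in[0,1]$ is the share of a unit-mass population that plays $a$. Agents are replaced at rate one. Throughout, a *distribution of sample sizes* is a probability distribution $\theta$ on $\{1,2,\dots\}$ with a finite mean. I set $\theta(0)=0$ and write $\theta\equiv k$ for the point mass at $k$.

As in AHS, ties are resolved in favor of $a$. A new agent with sample size $k$ therefore plays $a$ iff she observes it at least $m_k=\lceil kq\rceil$ times, where $1\le m_k\le k$. The probability of this event and its derivative are

$$F_k(p)=\Pr\big(\mathrm{Bin}(k,p)\ge m_k\big),\qquad F_k'(p)=k\Pr\big(\mathrm{Bin}(k-1,p)=m_k-1\big).\tag{2.1}$$

The *sampling dynamics* are

$$\dot p=w(p)-p,\qquad w(p)=\sum_k\theta(k)F_k(p).\tag{2.2}$$

Because $0\le F_k'\le k$, the *response function* $w$ is continuously differentiable on $[0,1]$. It increases strictly from $w(0)=0$ to $w(1)=1$.

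A stationary state is *asymptotically stable* if it is Lyapunov stable and attracts all nearby states. It is *unstable* if it is not Lyapunov stable. *Stable miscoordination* means an asymptotically stable interior state.

### 2.3 Preliminary Analysis and Examples

For a differentiable increasing bijection $f$ of $[0,1]$, define its *amplification* at $p\in(0,1)$ by

$$A_f(p)=\frac{p(1-p)f'(p)}{f(p)\,(1-f(p))}.$$

This is the derivative of $\operatorname{logit}f(p)$ with respect to $\operatorname{logit}p=\log\frac p{1-p}$.

**Fact 1.**

1. $A_{f\circ g}(p)=A_f(g(p))\,A_g(p)$.
2. The function $p\mapsto1-f(1-p)$ has amplification $A_f(1-p)$.
3. At an interior fixed point, $A_f=f'$.
4. If $A_f>1$ everywhere, or $A_f<1$ everywhere, then $f$ has at most one interior fixed point.

The first three parts are immediate. The last holds because $\operatorname{logit}f(p)-\operatorname{logit}p$ is then strictly monotone.

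The Moore–Shannon inequality states that $A_{F_k}\ge1$. It does not pass to mixtures. If $K\sim\theta$, then

$$p(1-p)w'-w(1-w)=\mathbb E\big[p(1-p)F_K'-F_K(1-F_K)\big]-\operatorname{Var}(F_K),$$

and the variance term can dominate.

**Example 1** (from AHS). Let $u=3/2$. Suppose that 55% of the agents sample twice and that the sample size of the others tends to infinity. For $p<q=2/5$, the response function tends to $0.55(2p-p^2)$. This function has a fixed point at $p=2/11$ with slope $0.9$.

### 2.4 Log-Concavity and Unstable Miscoordination

**Definition 1.** A distribution $\theta$ is *log-concave* if its support is an interval of integers and $\theta(k)^2\ge\theta(k-1)\theta(k+1)$ for all $k\ge1$.

The class contains point masses, uniform distributions on intervals, and geometric distributions. It contains the Poisson and binomial distributions, either shifted by one or conditioned to be positive. It is closed under truncation to an interval and under sums of independent variables.

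Since $\theta(k+1)/\theta(k)$ is nonincreasing on the support, a log-concave distribution satisfies

$$\theta(\ell)\theta(h)\ge\theta(\ell-1)\theta(h+1)\qquad\text{for all }1\le\ell\le h.\tag{2.3}$$

The following inequality is the core of the paper.

**Proposition 1.** *Let $\theta\not\equiv1$ be log-concave. For every $q\in(0,1)$ and every $p\in(0,1)$,*

$$p(1-p)\,w'(p)>w(p)\,\big(1-w(p)\big).$$

*Sketch of proof.* The right-hand side is the probability that one new agent plays $a$ and a second, independent agent plays $b$. Condition on their total sample size $n$, and place their observations on a circle, so that they see complementary arcs. By (2.3), the length of the first arc is a mixture of uniform distributions on intervals $\{\ell,\dots,n-\ell\}$.

The left-hand side also has an interpretation on the circle. Slide an arc of length $k$ by one position. The probability that its best response switches from $a$ to $b$ is $p(1-p)F_k'(p)/k$.

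It thus suffices to show that, over each interval of lengths $\{\ell,\dots,n-\ell\}$, the number of disagreements is at most the number of switches weighted by length. This turns out to hold for every arrangement of the observations. Appendices A.1 and A.2 give the formal proof. ∎

**Theorem 1.** *Let $\theta\not\equiv1$ be log-concave. In every symmetric coordination game, the dynamics (2.2) have at most one interior stationary state. If it exists, it is unstable. From every other initial state, the population converges to a pure equilibrium.*

*Proof.* Proposition 1 gives $A_w>1$. By Fact 1, $w$ has at most one interior fixed point, and $w'>1$ there, so this point repels on both sides. Every trajectory of (2.2) is monotone and converges to a fixed point. ∎

## 3 General Coordination Games

### 3.1 Model

There are now two populations, one for each player role. Player $i$ receives $u_i>0$ from coordination on $a$, $1$ from coordination on $b$, and $0$ otherwise. The *battle of the sexes with parameter $u>1$* has $u_1=u$ and $u_2=1/u$.

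Population $i$ has a distribution of sample sizes $\theta_i$, and its members sample the other population. Let $w_i$ be the response function defined by $\theta_i$ and $q_i=1/(1+u_i)$. The dynamics on $[0,1]^2$ are

$$\dot p_1=w_1(p_2)-p_1,\qquad \dot p_2=w_2(p_1)-p_2.\tag{3.1}$$

The *miscoordination probability* of a state is $p_1(1-p_2)+p_2(1-p_1)$. An asymptotically stable state is *globally stable* if it attracts every initial state other than the pure states $(0,0)$ and $(1,1)$.

### 3.2 Preliminary Analysis

Let $g=w_1\circ w_2$. The stationary states are the points $(z,w_2(z))$ with $g(z)=z$. The next proposition adapts the stability analysis of AHS to distributions with possibly infinite support. It is proved in Appendix A.3.

**Proposition 2.** *Every trajectory of (3.1) converges to a stationary state. Moreover, let $g(z)=z$ and $\mathbf p=(z,w_2(z))$.*

1. *If $z\in(0,1)$, and $g(x)-x$ is positive just to the left of $z$ and negative just to its right, then $\mathbf p$ is asymptotically stable.*
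2. *If $z\in(0,1)$ and $g'(z)>1$, then $\mathbf p$ is unstable, and the set of initial states that converge to it has measure zero.*
3. *If $z\in\{0,1\}$ and $g'(z)>1$, then no other initial state converges to $\mathbf p$.*

### 3.3 Generalizing Theorem 1

**Theorem 1′.** *Let $\theta_1$ and $\theta_2$ be log-concave and not both concentrated on $1$. In every coordination game, the dynamics (3.1) have at most one interior stationary state. If it exists, it is unstable. From almost every initial state, the populations converge to a pure equilibrium.*

*Proof.* If $\theta_i\equiv1$, then $w_i$ is the identity and $A_{w_i}=1$. Otherwise $A_{w_i}>1$ by Proposition 1. Hence $A_g>1$. By Fact 1, $g$ has at most one interior fixed point, and $g'>1$ there. Proposition 2 completes the proof. ∎

If $\theta_1\equiv\theta_2\equiv1$, the stationary states form the diagonal and none is asymptotically stable. So log-concavity rules out stable miscoordination in this case as well.

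### 3.4 Global Convergence to Miscoordination

Let $H(k)=\sum_{k'\ge k}\theta(k')$, and let $G(z)=\sum_k\theta(k)z^k$ be the generating function of $\theta$. The *hazard rate* $\theta(k)/H(k)$ is the probability that an agent who has made $k$ observations makes no more. It is constant exactly for geometric distributions. The next result shows that any decline in the hazard rate can reverse the conclusion of Theorem 1′.

Measure the distance between distributions by $d(\theta,\tilde\theta)=\sum_k k\,|\theta(k)-\tilde\theta(k)|$.

**Theorem 2.** *Let $\theta$ have full support, a finite mean, and a nonincreasing, nonconstant hazard rate. Let $x\in(0,\frac12)$ be the unique solution of $x=G(1-x)$. For every $\varepsilon>0$ there are $\bar u$ and $\delta>0$ with the following property. If $u>\bar u$ and $d(\theta_i,\theta)<\delta$ for $i=1,2$, then the battle of the sexes with parameter $u$ has a globally stable interior state within $\varepsilon$ of $(1-x,x)$.*

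*Sketch of proof.* When $u$ is large, almost every agent plays her preferred action as soon as she observes it once. The response functions are then close to $1-G(1-p)$ and $G(p)$. A declining hazard rate implies that $A_G<1$ everywhere and that both pure states are unstable. Appendix A.5 gives the formal proof. ∎

The miscoordination probability at $(1-x,x)$ is $x^2+(1-x)^2$, which exceeds one half. Because the theorem allows perturbations of $\theta$, it also applies to long finite truncations of $\theta$. This gives the following example, which is constructed in Appendix A.5.

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there is a nonincreasing distribution $\theta$, supported on a finite interval, such that:*

1. *$\theta$ is within distance $\varepsilon$ of a geometric distribution;*
2. *$\theta(k)^2\ge(1-\varepsilon)\,\theta(k-1)\theta(k+1)$ for all $k$; and*
3. *with $\theta_1=\theta_2=\theta$, some battle of the sexes has a globally stable state whose miscoordination probability exceeds $1-\varepsilon$.*

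Thus log-concavity in Theorem 1′ cannot be weakened to unimodality, nor can its defining inequality be relaxed by any constant factor.

Theorems 1′ and 2 together settle a standard model of unequal exposure. Suppose that each agent makes one observation plus a Poisson number of further observations, and that the Poisson rate has a gamma distribution with shape $r>0$ across agents. Then $\theta$ is a shifted negative binomial distribution, with

$$\frac{\theta(k+1)}{\theta(k)}=\rho\,\frac{k-1+r}{k}\qquad\text{for some }\rho\in(0,1).$$

**Corollary 2.** *Suppose that both populations have this distribution. Some coordination game admits stable miscoordination iff $r<1$.*

*Proof.* If $r\ge1$, the ratio above is nonincreasing, and Theorem 1′ applies. If $r<1$, the ratio is strictly increasing. Then so is $H(k)/\theta(k)=\sum_{j\ge0}\theta(k+j)/\theta(k)$, and Theorem 2 applies. ∎

### 3.5 Necessity of the Conditions

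The geometric distribution is also a boundary for distributions whose hazard rate is not monotone. A geometric distribution with mean $\mu$ has variance $\mu(\mu-1)$, and exceeding this variance in one population is enough.

**Theorem 3.** *Let $\theta_1$ have a finite mean $\mu$ and a variance, possibly infinite, greater than $\mu(\mu-1)$. There is a geometric distribution $\theta_2$ such that the battle of the sexes admits stable miscoordination for all sufficiently large $u$.*

The last result recovers log-concavity from the dynamics. Call $\eta$ a *discounted tail* of $\theta$ if

$$\eta(k)\propto\tau^k\,\theta(j+k)\quad(k\ge1)$$

for some $\tau\in(0,1]$ and some $j\ge0$ with $H(j+1)>0$. That is, $\eta$ counts only the observations after the first $j$, and it discounts longer samples at a constant rate.

**Theorem 4.** *A distribution $\theta$ with a finite mean is log-concave iff none of its discounted tails, when used by both populations, admits stable miscoordination in any coordination game.*

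Both theorems are proved in Appendix A.6.

## 4 Discussion

### 4.1 Extensions

**More than two players.** AHS also study one population that plays an $N$-player minimum-effort game with two effort levels and effort cost $c\in(0,1)$. Let $p$ be the share that chooses high effort.

- If agents observe individual actions, the response function is (2.2) with $q=c^{1/(N-1)}$.
- If each observation is the minimum effort of $M$ random players, the response function is $w(p^M)$ with $q=c$. The map $p\mapsto p^M$ has amplification at least one.

By Proposition 1 and Fact 1, Theorem 1 holds in both cases.

**Real-valued observations.** The counting argument does not require binary observations. Let $y_1,y_2,\dots$ be i.i.d. real random variables, let $S_k=y_1+\dots+y_k$, and let $K$ be independent of them with a log-concave distribution $\theta$. Steps 1 and 2 of Appendix A.2 give

$$\operatorname{Var}\big(\mathbf 1\{S_K\ge0\}\big)\le\sum_k\theta(k)\,k\,\Pr\big(S_k\ge0>S_{k+1}-y_1\big).$$

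This is the inequality of Efron and Stein (1981) for the sign of a random sum, with the term for resampling $K$ removed.

**Tie-breaking.** By Fact 1(2), the instability results also hold if a population resolves all ties in favor of $b$. I do not treat randomized tie-breaking, which can matter only when some $u_i$ is rational.

### 4.2 Limitations

Theorems 2–4 establish sharpness over the class of all two-action coordination games. They do not show that log-concavity is necessary in a given game, or within the class of symmetric games.

The results also concern only the long run. With geometric sample sizes and $u\to\infty$, the dynamics approach a system with a whole curve of stationary states. Convergence near this boundary can therefore be slow.

Finally, log-concavity implies a nondecreasing hazard rate, but the converse fails. I do not know whether Theorem 1′ holds for all distributions with a nondecreasing hazard rate.

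## 5 Related Literature

**Sampling Dynamics.** The dynamics originate in Sandholm (2001) and Osborne and Rubinstein (2003). Oyama, Sandholm, and Tercieux (2015) allow random sample sizes and show that sufficient weight on small samples selects a $p$-dominant equilibrium.

The closest work is AHS. Their Theorems 1 and 1′ are the point-mass cases of the theorems with the same numbers here. Their Theorems 2 and 3 construct stable miscoordination by moving part of the population to much larger samples, which destroys log-concavity. Their Theorem 4 gives a criterion for both pure states to be unstable, and I use that criterion in proving Theorems 2 and 4. Theorem 2 adds the hazard-rate condition, together with the uniqueness and location of the limit.

**Fixed Points of Threshold Rules.** Moore and Shannon (1956) proved the inequality $A_f\ge1$ for relay networks, and Birnbaum, Esary, and Saunders (1961) proved it for monotone Boolean systems. Its use to show that a fixed point is unique comes from those papers. Green (1983) treats a single binomial tail through its inflection point, and Arigapudi, Heller, and Schreiber (2025) extend that method to a composition of two tails. These results concern a fixed number of inputs.

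Martin and Stasiński (2018) study the map $1-G(1-G(\cdot))$, which arises here in the limit $u\to\infty$, in connection with minimax games on Galton–Watson trees. They observe that it is the identity for geometric distributions, and that its slope at the endpoints is $\theta(1)$ times the mean.

Two devices in the proof are standard. Averaging over rotations of a sequence is familiar from fluctuation theory (Spitzer, 1956). Summation by parts against the differences in (2.3) is common in work on log-concavity (e.g., Wang and Yeh, 2007). To my knowledge, Proposition 1 and the arc inequality in Appendix A.1 are new.

## 6 Conclusion

Heterogeneous sample sizes can stabilize miscoordination in a two-action coordination game only if their distribution fails to be log-concave in at least one population. The usual prediction of coordination therefore survives under the most familiar models of random sample size. It can fail as soon as agents who have already seen more are less likely to stop looking, and the geometric distribution marks the transition.

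## A Appendix: Formal Proofs

### A.1 General Result for Arcs on a Circle

Let $y_1,\dots,y_n$ be real numbers, with indices taken modulo $n$. For $1\le k\le n$, the *$k$-arc at $s$* is $(y_{s+1},\dots,y_{s+k})$. Let $\chi_k(s)=1$ if its sum is nonnegative, and $\chi_k(s)=0$ otherwise. For $1\le k<n$, define

$$R_k=\#\{s\in\mathbb Z_n:\ \chi_k(s)=1,\ \chi_k(s+1)=0\},$$

$$C_k=\#\{s\in\mathbb Z_n:\ \chi_k(s)=1,\ \chi_{n-k}(s+k)=0\}.$$

Thus $R_k$ counts the switches of a sliding arc, and $C_k$ counts the disagreements between an arc and its complement.

**Proposition 3.** *If $1\le\ell\le h$ and $\ell+h=n$, then*

$$\sum_{k=\ell}^hC_k\le\sum_{k=\ell}^h kR_k.\tag{A.1}$$

*The inequality is strict if $\ell<h$ and $R_h\ge2$.*

The inequality does not hold term by term. For example, let $m<n$ consecutive entries equal $1$ and let the others equal $-n$. Then $C_k=m-k+1$ and $R_k=1$ for $k\le m$, and both vanish for larger $k$. In this example (A.1) holds with equality when $\ell=1$.

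*Proof.* **Step 1: Reduction to a negative total.** Adding a sufficiently small positive constant to every entry changes no $\chi_k(s)$ and makes all arc sums nonzero. After this change, negating every entry replaces each $\chi_k(s)$ by $1-\chi_k(s)$. This preserves $R_k$, because a cyclic binary sequence switches equally often in both directions. It also interchanges $C_k$ and $C_{n-k}$. Both sides of (A.1) are therefore preserved.

Hence assume that all arc sums are nonzero and that $T=y_1+\dots+y_n<0$. Call an arc *positive* if its sum is positive. The complement of a positive arc is negative, so $C_k$ is the number of positive $k$-arcs, and

$$C_k+C_{n-k}\le n.\tag{A.2}$$

The sums of the $n$ arcs of length $k$ add up to $kT<0$, so not all of them are positive. The set $\{s:\chi_k(s)=1\}$ therefore consists of exactly $R_k$ maximal cyclic intervals, which I call *runs*. Their lengths add up to $C_k$.

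**Step 2: A telescoping bound.** Let $\phi_k(s)$ be the number of ways to cut the $k$-arc at $s$ into a nonempty positive prefix and a nonempty positive suffix. Let $\Phi_k=\sum_{s\in\mathbb Z_n}\phi_k(s)$. I claim that

$$C_k-kR_k\le\Phi_{k+1}-\Phi_k\qquad(1\le k<n).\tag{A.3}$$

Fix $k$. Let $U(s)$ and $V(s)$ be the numbers of positive proper prefixes and positive proper suffixes of the $k$-arc at $s$. Each is at most $k-1$.

If this arc is negative, then $\phi_k(s)=0$. If it is positive, each of its $k-1$ cuts has at least one positive part, so

$$\phi_k(s)=U(s)+V(s)-(k-1).\tag{A.4}$$

Suppose that the $k$-arcs at $s$ and $s+1$ are both positive. Then the $(k+1)$-arc at $s$ has $U(s)+1$ positive proper prefixes and $V(s+1)+1$ positive proper suffixes. It has $k$ cuts, so

$$\phi_{k+1}(s)\ge U(s)+V(s+1)+2-k.\tag{A.5}$$

Consider a run $\alpha,\alpha+1,\dots,\beta$ of length $L\ge1$. Sum (A.5) over $\alpha\le s<\beta$, and subtract the sum of (A.4) over $\alpha\le s\le\beta$. All the $U$ and $V$ terms cancel except $U(\beta)$ and $V(\alpha)$:

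$$
\begin{aligned}
\sum_{s=\alpha}^{\beta-1}\phi_{k+1}(s)-\sum_{s=\alpha}^{\beta}\phi_k(s)
&\ge(L-1)(2-k)+L(k-1)-U(\beta)-V(\alpha)\\
&=L+k-2-U(\beta)-V(\alpha)\\
&\ge L-k.
\end{aligned}
$$

Now sum over the $R_k$ runs. The $\phi_k$ terms add up to $\Phi_k$, and the $\phi_{k+1}$ terms add up to at most $\Phi_{k+1}$. This proves (A.3).

**Step 3: Induction on $h-\ell$.** Let $\Delta_k=kR_k-C_k$. The goal is $\sum_{k=\ell}^h\Delta_k\ge0$.

First suppose that $C_h=0$. No $h$-arc is positive, so $\Delta_h=0$ and $\Phi_h=0$. By (A.3),

$$\sum_{k=\ell}^h\Delta_k=\sum_{k=\ell}^{h-1}\Delta_k\ge\Phi_\ell-\Phi_h=\Phi_\ell\ge0.$$

Next suppose that $C_h>0$, so that $R_h\ge1$. If $\ell=h$, then (A.2) gives $C_h\le n/2=h\le hR_h$, as required. If $\ell<h$, I show that $\Delta_\ell+\Delta_h\ge0$.

- If $C_\ell>0$, then $R_\ell\ge1$. Hence $\ell R_\ell+hR_h\ge n\ge C_\ell+C_h$ by (A.2).
- If $C_\ell=0$, then $\Delta_\ell=0$ and all $\ell$-arcs are negative. Their sums add up to $\ell T$, so at most $\ell$ of them have a sum below $T$. An $h$-arc is positive only if its complement has a sum below $T$. Hence $C_h\le\ell\le hR_h$.

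The remaining sum, over $\ell+1\le k\le h-1$, is empty or is nonnegative by induction. This proves (A.1).

Finally, suppose that $\ell<h$ and $R_h\ge2$. Then $hR_h\ge2h>n\ge C_\ell+C_h$, so $\Delta_\ell+\Delta_h>0$. The remaining sum is nonnegative, so (A.1) is strict. ∎

### A.2 Proof of Proposition 1 (Amplification)

Fix $p,q\in(0,1)$. Write $F_k=F_k(p)$ and $D_k=p(1-p)F_k'(p)$. For $1\le\ell\le h$, define

$$B_{\ell,h}=\sum_{k=\ell}^h\big[D_k-F_k\,(1-F_{\ell+h-k})\big].$$

**Step 1: $B_{\ell,h}\ge0$.** Let $n=\ell+h$. Let $\omega_1,\dots,\omega_n$ be independent Bernoulli$(p)$ variables, and set $y_s=\omega_s-q$. A $k$-arc has a nonnegative sum iff it contains at least $m_k$ ones. An arc and its complement are independent, so

$$\mathbb E[C_k]=nF_k(1-F_{n-k}).$$

For $k<n$, the event $\{\chi_k(0)=1,\ \chi_k(1)=0\}$ occurs iff $\omega_1=1$, $\omega_{k+1}=0$, and $\omega_2+\dots+\omega_k=m_k-1$. By (2.1), its probability is $D_k/k$. Hence $\mathbb E[kR_k]=nD_k$. Proposition 3 now gives

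$$nB_{\ell,h}=\mathbb E\sum_{k=\ell}^h(kR_k-C_k)\ge0.$$

**Step 2: Summation by parts.** I claim that

$$
\begin{aligned}
p(1-p)w'-w(1-w)&=\sum_{k,k'\ge1}\theta(k)\theta(k')\big[D_k-F_k(1-F_{k'})\big]\\
&=\sum_{1\le\ell\le h}\big[\theta(\ell)\theta(h)-\theta(\ell-1)\theta(h+1)\big]B_{\ell,h}.
\end{aligned}\tag{A.6}
$$

The first equality follows from (2.2). The series converges absolutely, because $D_k\le k$ and $\theta$ has a finite mean.

For the second equality, group the terms by $n=k+k'=\ell+h$. The bracket indexed by $(k,k')$ appears in $B_{\ell,n-\ell}$ exactly when $\ell\le\min(k,k')$. Since $\theta(0)=0$, the corresponding coefficients telescope to $\theta(k)\theta(k')$.

By (2.3) and Step 1, every term of the last sum in (A.6) is nonnegative.

**Step 3: Some term is positive.** Let $k\ge2$ and $X\sim\mathrm{Bin}(k,p)$. Differentiating the binomial probabilities gives the covariance form of the Moore–Shannon inequality (cf. Esary and Proschan, 1963):

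$$D_k=\operatorname{Cov}\big(X,\mathbf 1\{X\ge m_k\}\big)=F_k(1-F_k)\big(\mathbb E[X\mid X\ge m_k]-\mathbb E[X\mid X<m_k]\big).$$

Since $X$ takes at least three values, the last factor exceeds one. Thus $B_{k,k}>0$. If the support of $\theta$ has a smallest or largest element $k\ge2$, the coefficient of $B_{k,k}$ in (A.6) is $\theta(k)^2>0$, and the proof is complete.

Otherwise, because $\theta\not\equiv1$, the support is all of $\{1,2,\dots\}$. Choose $h$ so large that $2\le m_h\le h-1$. The coefficient of $B_{1,h}$ is $\theta(1)\theta(h)>0$.

On a circle of $n=h+1$ positions, arrange $m_h\ge2$ ones and $n-m_h\ge2$ zeros so that the zeros form two separate blocks. An $h$-arc has a nonnegative sum iff the single entry that it omits is a zero. Hence $R_h=2$, and (A.1) is strict. This arrangement has positive probability, so $B_{1,h}>0$. ∎

### A.3 Proof of Proposition 2 (Stability Criteria)

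Convergence follows from the usual argument for planar cooperative systems (see Hofbauer and Sigmund, 1998). The velocity $v=\dot{\mathbf p}$ satisfies

$$\dot v_1=w_1'(p_2)v_2-v_1,\qquad \dot v_2=w_2'(p_1)v_1-v_2.$$

Since $w_i'\ge0$, the closed quadrants $\{v\ge0\}$ and $\{v\le0\}$ are forward invariant. If $v$ never enters either quadrant, neither of its coordinates ever vanishes. In all cases, each $p_i$ is eventually monotone. The trajectory therefore converges, and its limit is stationary.

*Part 1.* Take $z_-<z<z_+$ close to $z$, so that $g(z_-)>z_-$ and $g(z_+)<z_+$. On each side of the rectangle $[z_-,z_+]\times[w_2(z_-),w_2(z_+)]$, the vector field points weakly inward. The rectangle is thus forward invariant, and $\mathbf p$ is its only stationary state. These rectangles are arbitrarily small neighborhoods of $\mathbf p$, so $\mathbf p$ is asymptotically stable.

*Part 2.* The Jacobian at $\mathbf p$ has eigenvalues $-1\pm\sqrt{g'(z)}$, so $\mathbf p$ is a hyperbolic saddle. By the stable manifold theorem, the states that converge to it lie on a countable union of $C^1$ arcs.

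*Part 3.* Suppose that $z=0$; the case $z=1$ is symmetric. Let

$$W=\sqrt{w_2'(0)}\;p_1+\sqrt{w_1'(0)}\;p_2.$$

Both coefficients are positive, because $w_1'(0)w_2'(0)=g'(0)>1$. Near the origin of the unit square, $\dot W=\big(\sqrt{g'(0)}-1\big)W+o(W)$. Thus $W$ increases whenever it is small and positive, and it cannot tend to zero. ∎

### A.4 Two Lemmas on the Battle of the Sexes

**Lemma 1.** *Let $\theta_1^*,\theta_2^*$ have finite means and generating functions $G_1,G_2$. In the battle of the sexes, as $u\to\infty$ and $d(\theta_i,\theta_i^*)\to0$, the map $g=w_1\circ w_2$ converges in $C^1[0,1]$ to*

$$g^*(z)=1-G_1\big(1-G_2(z)\big).$$

*Proof.* For $k\le u$, the threshold $m_k$ equals $1$ in population 1 and $k$ in population 2. The corresponding functions $F_k$ are $1-(1-p)^k$ and $p^k$. Let $w_1^*(p)=1-G_1(1-p)$ and $w_2^*=G_2$. Since every binomial tail of order $k$ has its derivative in $[0,k]$,

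$$\sup_p\big|w_i'(p)-(w_i^*)'(p)\big|\le d(\theta_i,\theta_i^*)+\sum_{k>u}k\,\theta_i^*(k)\longrightarrow0.$$

All these functions vanish at $0$, so $w_i\to w_i^*$ in $C^1$. The derivative of $w_1^*$ is uniformly continuous, so the compositions also converge in $C^1$. ∎

**Lemma 2.** *Let $\theta$ have a finite mean $\mu$ and generating function $G$.*

1. *If $\theta$ has full support and a nonincreasing, nonconstant hazard rate, then $A_G<1$ on $(0,1)$, and $\theta(1)\mu>1$.*
2. *If the variance $\sigma^2$ of $\theta$ exceeds $\mu(\mu-1)$, then $A_G(z)<1$ for all $z$ sufficiently close to $1$.*
3. *If $\theta$ is geometric, then $\operatorname{logit}G(z)=\operatorname{logit}z-\log\mu$. In particular, $A_G\equiv1$.*

*Proof.* Let $J(z)=\sum_{k\ge1}H(k)z^k=z\,(1-G(z))/(1-z)$. Then $\log(J/G)=\operatorname{logit}z-\operatorname{logit}G(z)$. Differentiating gives

$$\frac{1-A_G(z)}{1-z}=\frac{zJ'(z)}{J(z)}-\frac{zG'(z)}{G(z)}
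=\frac{\sum_{j<k}(k-j)\big[H(k)\theta(j)-H(j)\theta(k)\big]z^{j+k}}{J(z)\,G(z)}.\tag{A.7}$$

In Part 1, every bracket in (A.7) is nonnegative and at least one is positive, so $A_G<1$. Moreover, $\theta(1)H(k)\ge\theta(k)$ for all $k$, with strict inequality for some $k$. Summing over $k$ gives $\theta(1)\mu>1$.

In Part 2, let $K\sim\theta$. As $z\uparrow1$, the middle expression in (A.7) tends to

$$\frac{\mathbb E[K(K+1)]}{2\mu}-\mu=\frac{\sigma^2-\mu(\mu-1)}{2\mu}\in(0,\infty].$$

Part 3 follows from the formula $G(z)=z/(\mu-(\mu-1)z)$. ∎

### A.5 Proofs of Theorem 2 and Corollary 1 (Global Miscoordination)

*Proof of Theorem 2.* The function $G(1-x)-x$ is strictly decreasing. It is positive at $0$ and negative at $\frac12$, because $G(\frac12)<\frac12$. So $x$ is well defined.

Let $g^*(z)=1-G(1-G(z))$. By Fact 1 and Lemma 2(1), $A_{g^*}<1$. Hence the fixed point $1-x$ is the only interior fixed point of $g^*$, and $(g^*)'(1-x)<1$. At the endpoints,

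$$(g^*)'(0)=(g^*)'(1)=\theta(1)\mu>1.$$

Thus $g^*(z)-z$ has exactly three zeros in $[0,1]$, and its derivative is nonzero at each of them.

Choose small disjoint intervals around these zeros on which that derivative is bounded away from zero. Outside these intervals, $g^*(z)-z$ is itself bounded away from zero. By Lemma 1, for large $u$ and small $\delta$, the function $g(z)-z$ has both properties, with the same signs. It also vanishes at $0$ and $1$.

Therefore $g$ has exactly one interior fixed point $z$. This point is close to $1-x$ and satisfies $g'(z)<1$, while $g'(0)>1$ and $g'(1)>1$. By Proposition 2, the state $(z,w_2(z))$ is globally stable. Finally, $w_2(z)$ is close to $G(1-x)=x$. ∎

*Proof of Corollary 1.* For the geometric distribution with mean $\mu$, the equation $x=G(1-x)$ gives $x=1/(1+\sqrt\mu)$. Fix $\mu>1$ so large that $x^2+(1-x)^2>1-\varepsilon/2$.

Let $\theta^*$ be the equal mixture of the geometric distributions with means $\mu$ and $\mu'>\mu$. Its hazard rate is a weighted average of $1/\mu$ and $1/\mu'$, and the weight on $1/\mu'$ increases strictly in $k$. So the hazard rate decreases strictly. Each ratio $\theta^*(k+1)/\theta^*(k)$ lies between $1-1/\mu$ and $1-1/\mu'$, so $\theta^*$ is decreasing.

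For $\mu'$ close to $\mu$, the distribution $\theta^*$ satisfies Part 2 and is within $\varepsilon/2$ of the geometric distribution with mean $\mu$. By continuity, its value of $x$ still satisfies $x^2+(1-x)^2>1-\varepsilon/2$.

Let $\theta$ be $\theta^*$ conditioned on $\{1,\dots,\bar k\}$. This preserves monotonicity and Part 2, and $d(\theta,\theta^*)\to0$ as $\bar k\to\infty$. For large $\bar k$, Part 1 holds, and Theorem 2 applied to $\theta^*$ gives Part 3. ∎

### A.6 Proofs of Theorems 3 and 4 (Necessity)

*Proof of Theorem 3.* By Lemma 2(2), choose $z\in(0,1)$ with $A_{G_1}(z)<1$. Set $p_2=1-z$ and $p_1=1-G_1(z)$. The variance condition implies that $\theta_1\not\equiv1$. Hence $G_1(z)<z$ and $p_1>p_2$.

Let $\theta_2$ be geometric with mean $\exp(\operatorname{logit}p_1-\operatorname{logit}p_2)>1$. By Lemma 2(3), $G_2(p_1)=p_2$ and $A_{G_2}\equiv1$. Thus $g^*(p_1)=p_1$, and Fact 1 gives $(g^*)'(p_1)=A_{G_1}(z)<1$.

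By Lemma 1, for all large $u$ the map $g$ has a fixed point near $p_1$ with slope below one. Proposition 2(1) completes the proof. ∎

*Proof of Theorem 4.* Every discounted tail of a log-concave distribution is log-concave. One direction therefore follows from Theorem 1′ and the remark after it.

Conversely, suppose that $\theta$ is not log-concave. For $j\ge0$ with $\theta(j+1)>0$, write $c_i=\theta(j+1+i)/\theta(j+1)$. One can choose $j$ so that one of the following holds:

- (a) $c_2>c_1^2$. Such a $j$ exists if the defining inequality fails.
- (b) $c_1=\dots=c_{m-1}=0<c_m$ for some $m\ge2$. Such a $j$ exists if the support has a gap.

Let $P(\tau)=\sum_{i\ge0}c_i\tau^i$. The discounted tail $\eta$ with parameters $j$ and $\tau$ has $\eta(1)=1/P$ and mean $\mu_\eta=(P+\tau P')/P$. Hence $\eta(1)\mu_\eta>1$ iff $P+\tau P'-P^2>0$. As $\tau\downarrow0$,

$$P+\tau P'-P^2=\begin{cases}(c_2-c_1^2)\,\tau^2+O(\tau^3)&\text{in case (a)},\\(m-1)\,c_m\tau^m+O(\tau^{m+1})&\text{in case (b)}.\end{cases}$$

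Fix $\tau<1$ so small that this expression is positive, and let both populations use $\eta$. By Lemma 1, for large $u$ both $g'(0)$ and $g'(1)$ are close to $\eta(1)\mu_\eta>1$. So $g(z)-z$ is positive just above $0$ and negative just below $1$.

For complex $z$ we have $|F_k(z)|\le(|z|+|1-z|)^k$, and $\eta(k)=O(\tau^k)$. Hence $w_1$, $w_2$, and $g$ are analytic in a neighborhood of $[0,1]$. It follows that $g(z)-z$ has finitely many zeros in $[0,1]$, and at some interior zero it changes sign from positive to negative. By Proposition 2(1), the corresponding state is asymptotically stable. ∎
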